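\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\eps{\varepsilon}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ind{{\mathbb I}}
\def\cF{{\mathcal F}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\KL{{\sf H}}
\def\FDR{{\rm FDR}}
\def\FDP{{\rm FDP}}
\newcommand{\LOND}{\textsc{Lond}}
\newcommand{\LORD}{\textsc{Lord}}
\newcommand{\LONG}{\textsc{Long}}

\title{On the Memory Needed for Online Control of False Discovery Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javanmard and Montanari introduced online control of the false discovery rate (FDR) so that each investigator in a sequence could act on minimal information about earlier tests. Their rule \LOND{} passes on the number of discoveries, and \LORD{} passes on the time of the last one. After $n$ tests, either summary has $n+1$ possible values. We ask how many values, or \emph{states}, are needed to make linearly many discoveries in the mixture model.

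For deterministic rules that know the index of the current test, the answer is $\log^* n$ up to an additive constant. Here $\log^* n$ is the number of logarithms that bring $n$ down to $1$. Below this threshold the power vanishes. Any diverging excess above it allows the asymptotic power of the Benjamini--Hochberg procedure. With a fixed number $m\ge3$ of states and polynomial tails, the best number of discoveries is $n/(\log^{(m-2)}n)^{\Theta(1)}$, so each further state gains exactly one logarithm. The impossibility results cover all monotone rules that control FDR under independence, and all rules that control it for adaptively chosen hypotheses. In contrast, three states give a linear rate under independence if the rule may be randomized.
\end{abstract}

\section{Introduction}

When hypotheses are tested one after another, the significance level that can be afforded for the current test depends on how the earlier tests came out. A long record of discoveries justifies a generous level, and a long record of failures does not. Some account of the past must therefore travel from each test to the next.

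As an example, consider laboratories that take turns testing candidate genes for association with a disease. They do not pool their data. A registry numbers the studies and displays a single symbol. Laboratory $i$ reads the symbol, looks up its level $\alpha_i$ in a published table, and updates the symbol according to whether it made a discovery. The community wants the false discovery rate (FDR) \cite{BH} to stay below $\alpha$ at all times. It also wants to keep finding a fixed fraction of the true associations.

This decentralized setting motivated Javanmard and Montanari \cite{JM15}, whose procedures differ precisely in what the registry displays. The Bonferroni rule displays nothing, and its power tends to zero. \LOND{} displays the number of discoveries and makes nearly linearly many. \LORD{} displays the time of the last discovery and makes linearly many. Both need $n+1$ symbols after $n$ tests, and later rules gained power by remembering more. We go in the opposite direction.
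\begin{quote}
\emph{How many different pasts must an online rule be able to distinguish, if it is to control FDR and make a linear number of discoveries?}
\end{quote}
We call the symbols \emph{states}. Our contributions are as follows.

\begin{description}
\item[A sharp threshold.] A deterministic rule with $m(n)$ states can have a linear discovery rate if and only if $m(n)-\log^*n$ is bounded below. If this difference tends to infinity, however slowly, then a single rule asymptotically makes as many discoveries as the offline Benjamini--Hochberg (BH) procedure. We call this rule \LONG, for (significance) Levels based On Nested Gates.

\item[The value of one state.] With $m$ states, the expected number of discoveries is at most $Cn/(\log^{(m-2)}n)^c$, with constants independent of $m$ and $n$. For the polynomial alternatives of \cite{JM15}, \LONG{} attains this bound up to the value of the exponent.

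\item[The effect of randomization.] For independent $p$-values, a randomized rule with three states controls FDR and has a linear discovery rate almost surely. For a given alternative, this rate can be brought arbitrarily close to that of BH.
\end{description}

The rest of the introduction fixes the model and reviews related work. Section~\ref{sec:main} states the results, Section~\ref{sec:long} describes \LONG, and Section~\ref{sec:disc} discusses the scope of the theorems. Proofs are in Section~\ref{sec:proofs}, with two lemmas deferred to the appendices.

\subsection{Rules, states and validity}

Fix $\alpha\in(0,1/2]$. Hypotheses $H_1,H_2,\dots$ arrive with $p$-values $p_1,p_2,\dots$. A \emph{rule} consists of finite sets $S_0=\{s_0\},S_1,S_2,\dots$ and maps $a_i:S_{i-1}\to[0,1/2]$ and $\varphi_i:S_{i-1}\times\{0,1\}\to S_i$. It operates by
\begin{equation}\label{eq:rule}
\alpha_i=a_i(s_{i-1}),\qquad T_i=\ind(p_i\le\alpha_i),\qquad s_i=\varphi_i(s_{i-1},T_i).
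\end{equation}
For a nondecreasing function $m$ with positive integer values, the rule \emph{has $m(n)$ states} if $|S_n|\le m(n)$ for all $n$. Every procedure in the sense of \cite{JM15} with levels at most $1/2$ has this form, with $2^n$ states. The index $i$ is known, as it is for Bonferroni and \LOND; we count only information about past outcomes. A rule is \emph{monotone} if each $\alpha_i$ is a coordinatewise nondecreasing function of $(T_1,\dots,T_{i-1})$.

Let $D(n)=\sum_{i\le n}T_i$ be the number of discoveries and $V(n)$ the number of false ones. Put $\FDP(n)=V(n)/(D(n)\vee1)$ and $\FDR(n)=\E\,\FDP(n)$. We consider two classes of streams. In both, the non-null $p$-values have arbitrary distributions.
\begin{itemize}
\item In an \emph{independent} stream the set of true nulls is fixed, the $p$-values are independent, and the null ones are uniform.
\item In an \emph{adaptive} stream the hypotheses may be chosen after seeing the past. Formally, $(p_i)$ is adapted to a filtration $(\cF_i)$, the event that $H_i$ is a true null belongs to $\cF_{i-1}$, and on this event $\prob(p_i\le x\mid\cF_{i-1})\le x$ for all $x\in[0,1]$.
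\end{itemize}
We call a rule \emph{valid} if at least one of the following holds.
\begin{itemize}
\item[(V1)] $\FDR(n)\le\alpha$ for every $n$ and every adaptive stream.
\item[(V2)] The rule is monotone, and $\FDR(n)\le\alpha$ for every $n$ and every independent stream.
\end{itemize}
It is \emph{strongly valid} if it is monotone and $\E\sup_n\FDP(n)\le\alpha$ for every adaptive stream. Strong validity implies both (V1) and (V2).

\subsection{Further related work}

\noindent\emph{Online testing.} The online model and the idea of a wealth that discoveries replenish are due to Foster and Stine \cite{FS}. The closest work to ours is \cite{JM15}, which proves the discovery rates quoted above. The later versions of \LORD{} \cite{JM18,RYWJ} use the current wealth or the times of all discoveries, and SAFFRON \cite{SAFFRON} also records which $p$-values were moderately small; see the survey \cite{RWR}. Power has been studied through asymptotic risk \cite{CA} and through regret \cite{Hao}. The ``decaying memory'' of \cite{RYWJ} discounts old discoveries in the error criterion and does not limit what the rule stores. We know of no earlier lower bound on the memory of an online FDR rule, and of no earlier valid deterministic rule with $o(n)$ states and a linear discovery rate. Our proof of strong validity uses an exponential supermartingale, as in \cite{KR,XR}. Making a test conditional on an earlier rejection is familiar from gatekeeping and hierarchical testing \cite{Yek}.

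\bigskip
\noindent\emph{Inference with finite memory.} Cover \cite{Cover} and Koplowitz \cite{Kop} showed that a clock and a constant number of states suffice to decide consistently between finitely many coin biases; see the survey \cite{BOS}. Our problem behaves differently because FDR must also be controlled on streams that are not identically distributed.

\bigskip
\noindent\emph{Branching programs.} A rule \eqref{eq:rule} is a read-once branching program. Spending one state per layer of a nested construction, as \LONG{} does, is a device used by Brody and Verbin \cite{BV} for the coin problem, and recently in \cite{FM} for prediction. Deterministic approximate counting needs polynomially many states even with a clock \cite{Ajtai,Wang}. Those bounds do not apply here, since a testing rule may undercount badly on atypical inputs.

\bigskip
\noindent\emph{Games.} In the Big Match, a clock and a finite private memory suffice for near-optimal play \cite{HIN1}, while a finite public memory does not \cite{HIN2}. Those results suggested the contrast between Theorems~\ref{thm:hier} and~\ref{thm:rand}, and the use of hidden sampling in the latter.

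\subsection{Notations}
Logarithms are natural. For $y\ge1$ put $\log^{(0)}y=y$ and $\log^{(k+1)}y=1\vee\log(\log^{(k)}y)$, and let $\log^*y$ be the least $k$ with $\log^{(k)}y=1$. We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$. The sum of the first $n$ levels is $A(n)=\sum_{i\le n}\alpha_i$.

\section{Main results}\label{sec:main}

We measure power in the mixture model of \cite{JM15}. Each hypothesis is non-null with probability $\eps\in(0,1)$, and non-null $p$-values have a continuous distribution function $F$. The $p$-values are thus i.i.d.\ with distribution function $G(x)=(1-\eps)x+\eps F(x)$. All statements about discovery rates refer to this model. We use three conditions.
\begin{itemize}
\item[(F1)] $F(x)\le\Lambda x^\kappa$ on $[0,1]$, for some $\Lambda\ge1$ and $\kappa\in(0,1]$.
\item[(F2)] $F(x)\ge x\exp\big(\mu\sqrt{\log(1/x)}\big)$ for all small $x$, for some $\mu>0$.
\item[(F3)] $F(x)\ge\lambda x^\nu$ for all small $x$, for some $\lambda>0$ and $\nu\in(0,1)$.
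\end{itemize}
Condition (F3) is that of \cite[Example 1]{JM15}, and it implies (F2). A Gaussian shift satisfies (F2) by \cite[Example 2]{JM15}, and (F1) by the Cauchy--Schwarz inequality. The law $F(x)=x^\nu$ satisfies all three.

Our benchmark is
\[
t_*(\alpha)=\inf\{t>0:\ \alpha G(t)\le t\},
\]
which is positive under (F2). For concave $F$ it is the limiting threshold of BH at level $\alpha$, so BH makes $(G(t_*(\alpha))+o(1))n$ discoveries \cite{GW}.

\subsection{The threshold}

\begin{thm}\label{thm:threshold}
Assume {\rm(F1)} and {\rm(F2)}.
\begin{enumerate}
\item[(a)] If $m(n)-\log^*n\to-\infty$ along a subsequence, then every valid rule with $m(n)$ states has $\E D(n)/n\to0$ along that subsequence.
\item[(b)] If $m(n)-\log^*n$ is bounded below, then some strongly valid rule with $m(n)$ states has $\liminf_n\E D(n)/n>0$.
\item[(c)] If $m(n)-\log^*n\to+\infty$, then for each $\alpha'\in(0,\alpha)$ there is a strongly valid rule with $m(n)$ states, not depending on $\eps$ or $F$, such that
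\[
\liminf_{n\to\infty}\frac1n\,\E D(n)\ \ge\ G(t_*(\alpha')).
\]
The same holds for $\alpha'=\alpha$, with {\rm(V2)} in place of strong validity.
\end{enumerate}
\end{thm}

\subsection{A fixed number of states}

Theorem~\ref{thm:threshold}(a) rules out a linear rate with bounded memory. The next result measures the loss.

\begin{thm}\label{thm:hier}
\begin{enumerate}
\item[(a)] Assume {\rm(F1)}. There are $C,c>0$, depending only on $\eps,\Lambda,\kappa$, with the following property. For all $n\ge1$ and $m\ge2$, every valid rule with $|S_i|\le m$ for $i\le n$ satisfies
\[
\E D(n)\le\frac{Cn}{(\log^{(m-2)}n)^{c}}\,.
\]
\item[(b)] Assume {\rm(F3)}. For each $m\ge3$ there is a strongly valid rule with $m$ states such that, for all large $n$,
\[
\E D(n)\ge\frac{n}{4\,(\log^{(m-2)}n)^{4/(1-\nu)}}\,.
\]
\end{enumerate}
\end{thm}

Thus two states lose a power of $n$, three states lose a power of $\log n$, and four states lose a power of $\log\log n$. Three states already exceed the rate $n^{1-a}$ that \cite{JM15} establishes for \LOND{} under (F3).

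\subsection{Randomized rules}

A \emph{randomized} rule draws the maps $a_i,\varphi_i$ at random, independently of the stream.

\begin{thm}\label{thm:rand}
Let $\alpha'\in(0,\alpha)$ and $t\in(0,1/2]$. There is a randomized rule with three states, monotone for every outcome of the randomization, such that $\E\sup_n\FDP(n)\le\alpha$ for every independent stream. In every mixture model that satisfies {\rm(F2)} and $\alpha'G(t)>t$, this rule has $D(n)/n\to G(t)$ almost surely.
\end{thm}

The last condition holds for every $t<t_*(\alpha')$.

\section{The {\sc Long} algorithm}\label{sec:long}

The building block is a \emph{gate}: an interval of tests that share a small budget $w$. A discovery in one gate pays for the next gate. Under (F3), a gate of length $\ell$ contains no discovery with probability at most $\exp(-c\ell^{1-\nu})$. A chain of gates therefore survives for an exponentially long time. When it breaks, it is restarted by a slower chain, whose gates can be exponentially longer. Covering $n$ tests takes about $\log^*n$ nested chains, and the rule needs to remember only the outermost chain that is currently broken.

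\subsection{Definition}

The parameters are $w\in(0,1/2]$, $\alpha'\in[0,\alpha]$ and an integer $D_0\ge0$. Time is divided into \emph{epochs} $\{N,\dots,2N-1\}$, where $N=2^h$ and $h\ge0$. The epoch receives the allowance $w_N=w/((h+1)(h+2))$, so that $\sum_Nw_N=w$. Each epoch is given a depth $k\ge1$ and integers $L_0=N,L_1,\dots,L_k$ satisfying
\begin{equation}\label{eq:lengths}
L_k\ge16,\qquad L_{j+1}+1\le\sqrt{L_j}\quad(0\le j<k).
\end{equation}
Finitely many epochs may instead be left idle, with all levels zero and one state.

The epoch is the \emph{block} of depth $0$. A block of depth $j$ has length $L_j$ and begins with a \emph{gate} of depth $j$.
\begin{itemize}
\item If $j<k$, the rest of the block is tiled by blocks of depth $j+1$. The length of the gate is the least integer that is at least $\sqrt{L_j}$ and permits this tiling. It is at most $2\sqrt{L_j}$.
\item If $j=k$, the gate has length $\ell=\lceil\sqrt{L_k}\rceil$. It is followed by as many \emph{batches} of length $\ell$ as fit.
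\end{itemize}
The \emph{predecessor} of a gate of depth $j\ge1$ is the latest earlier gate of depth at most $j$. It belongs to the previous sibling block, or to the parent block if there is no such sibling. Each gate is the predecessor of at most two gates, and each gate of depth $k$ of at most one.

The levels are set as follows.
\begin{enumerate}
\item The gate of depth $0$ is \emph{open}. A gate \emph{succeeds} if it is open and contains a discovery. A gate of positive depth is open if and only if its predecessor succeeds.
\item In an open gate, each level equals $w$ divided by the length of the gate. At depth $0$, $w_N$ replaces $w$.
\item If a gate of depth $k$ succeeds, the first batch of its block uses the level $w/\ell$. Each later batch uses $\alpha'(Z-D_0)^+/\ell$, where $Z$ is the number of discoveries in the preceding batch.
\item All other levels are zero.
\end{enumerate}
The \emph{basic} version of \LONG{} omits step 3 and has $\alpha'=0$.

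\subsection{Memory and FDR control}

\begin{lemma}\label{lem:long}
\LONG{} is monotone. In an epoch of depth $k$, the basic version needs at most $k+2$ states and the full version at most $k+2+3L_k$. For all $n$,
\begin{equation}\label{eq:budget}
A(n)\le w+2wD(n-1)+\alpha'\big(D(n-1)-D_0\big)^+ .
\end{equation}
If $w\le\alpha/3$, then also $A(n)\le\alpha(D(n)\vee1)$.
\end{lemma}

\begin{lemma}\label{lem:fdr}
For each $\alpha'\in[0,\alpha)$ there are $w\in(0,1/2]$ and $D_0$ with the following property. Consider an adaptive stream and $\cF_{i-1}$-measurable levels $\alpha_i$. If \eqref{eq:budget} holds for all $n$ on an event of probability at least $1-w$, then $\E\sup_n\FDP(n)\le\alpha$.
\end{lemma}

We prove these lemmas in Section~\ref{sec:proof-long} and Appendix~\ref{app:fdr}. When $\alpha'<\alpha$, we take $w$ and $D_0$ from Lemma~\ref{lem:fdr}, and \LONG{} is strongly valid. When $\alpha'=\alpha$, we take $w=\alpha/3$ and $D_0=0$. Then (V2) follows from a theorem of Ramdas, Yang, Wainwright and Jordan \cite[Theorem 2]{RYWJ}: a monotone rule with $A(n)\le\alpha(D(n)\vee1)$ for all $n$ has $\FDR(n)\le\alpha$ for all $n$ on independent streams.

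\section{Discussion}\label{sec:disc}

\subsection{Why fewer states cannot work}
Validity alone forces every state to carry a \emph{wealth}, which only discoveries can raise and which testing must consume (Lemma~\ref{lem:wealth}). The poorest state has almost nothing to spend, so it produces few discoveries and is rarely left. Away from it, the rule behaves for long stretches like a rule with one state fewer. One would like to repeat this argument. The difficulty is that the poorest remaining state can grow richer over time. We therefore follow a low quantile of the wealth in place of its minimum. For a typical large $x$, the $e^{-x}$-quantile rises at a speed of order only $1/x$. This costs one exponential for each state removed, matching the construction.

\subsection{Scope of the results}
Theorem~\ref{thm:hier}(a) concerns rules that update their state from the decisions $T_i$, as in \cite{JM15}. It does not cover updates that inspect $p_i$ further, as SAFFRON does. Nor does it cover non-monotone rules whose FDR guarantee requires the set of true nulls to be fixed in advance. We do not know whether either freedom lowers the threshold. We also leave open the best exponent in Theorem~\ref{thm:hier}, and whether three states are necessary in Theorem~\ref{thm:rand}.

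The constructions are asymptotic, and we do not propose \LONG{} as a practical replacement for \LORD. Its role is to show how little of the past the FDR guarantee requires.

\section{Proof of theorems and lemmas}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:hier}(a)}

Fix a valid rule and a horizon $n$, and put $K=250$. Validity is used only through the next lemma, which is proved in Appendix~\ref{app:wealth}.

\begin{lemma}\label{lem:wealth}
There are functions $W_i:S_i\to[0,\infty)$, $0\le i\le n$, with $W_0(s_0)\le K$ and the following property. For every $1\le i\le n$ and $s\in S_{i-1}$, the increments $\Delta^b=W_i(\varphi_i(s,b))-W_{i-1}(s)$ satisfy
\begin{gather}
\Delta^0\le0\quad\text{and}\quad\Delta^1\le K,\label{eq:W1}\\
\Delta^0\le-a_i(s)\quad\text{or}\quad\Delta^1\le-1.\label{eq:W2}
\end{gather}
\end{lemma}

Write $Y_i=W_i(s_i)$. For $B\ge0$ and a window $(u,v]$ with $0\le u\le v\le n$, define
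\[
R_B(u,v)=\sum_{u<i\le v}T_i+B\,(Y_v-Y_u).
\]
This quantity is additive over adjacent windows. By \eqref{eq:W1}, step $i$ contributes at most $(1+BK)T_i$ to it. A \emph{silent path} is a sequence of states with $\zeta_i=\varphi_i(\zeta_{i-1},0)$. Wealth does not increase along a silent path.

\subsubsection{Change of measure}

The induction conditions repeatedly on future events, so we formulate it for general laws. Fix a window $(u,v]$ and a starting state in $S_u$. Let $P$ be the law of $(T_{u+1},\dots,T_v)$ in the mixture model from that state. Let $Q$ be another law of these decisions, with finite relative entropy $\KL(Q)$ with respect to $P$. We say that $Q$ has \emph{width} at most $k$ if each of $s_u,\dots,s_v$ takes at most $k$ values with positive $Q$-probability.

Let $g_i=G(\alpha_i)$ and $g_i'$ be the conditional probabilities of $T_i=1$ given the past, under $P$ and $Q$ respectively. Let $h_i=\E_Q\,{\rm kl}(g_i',g_i)$, where ${\rm kl}$ is the relative entropy of Bernoulli laws. By the chain rule, $\KL(Q)=\sum_ih_i$. The variational inequality $\theta g'\le{\rm kl}(g',g)+(e^\theta-1)g$ with $\theta=1$, and its analogue for the complementary event with $\theta=-1$, give
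\[
g'\le{\rm kl}(g',g)+2g,\qquad 1-g'\ge(1-g)/2-{\rm kl}(g',g).
\]
Levels are at most $1/2$, so $1-g_i\ge2q$, where $q=(1-\eps)/4$. For $\eta\in(0,1]$ put $C_\eta=(\Lambda/\eta)^{1/\kappa}\ge1$. By (F1), $G(a)>\eta$ implies $C_\eta a>1$. Hence
\begin{equation}\label{eq:G}
G(a)\le\eta+C_\eta a .
\end{equation}
Consequently, for every event $\cE$ determined by the decisions before time $i$,
\begin{align}
Q(\cE,\,T_i=0)&\ge q\,Q(\cE)-h_i,\label{eq:zero}\\
Q(\cE,\,T_i=1)&\le h_i+2\eta+2C_\eta a\qquad\text{if $\alpha_i=a$ on $\cE$.}\label{eq:one}
\end{align}

For $\rho\ge0$, say that $\cP(k,\rho,M)$ holds if there is $B\in[0,M]$ such that
\begin{equation}\label{eq:P}
\E_QR_B(u,v)\le\rho\,(v-u)+M\big(1+\KL(Q)\big)
\end{equation}
for every window, every starting state and every $Q$ of width at most $k$. The property is preserved when $\rho$ or $M$ increases. Below, the constants $C_0$ and $C_1$ depend only on $\eps,\Lambda,\kappa$.

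\subsubsection{Width one}

\begin{lemma}\label{lem:base}
There is $C_0$ such that $\cP(1,C_0M^{-\kappa},M)$ holds for all $M\ge C_0$.
\end{lemma}

\begin{proof}
Under a law of width one, the states, the levels and the drops $d_i=Y_{i-1}-Y_i$ are deterministic. If $Q(T_i=1)=1$, then $h_i\ge q$ by \eqref{eq:zero}. If $0<Q(T_i=1)<1$, then both decisions lead to the same state, and \eqref{eq:W2} gives $d_i\ge\alpha_i$. Using \eqref{eq:one} in the second case, we obtain in all cases
\[
Q(T_i=1)\le h_i/q+2\eta+2C_\eta d_i^+ .
\]
By \eqref{eq:W1}, $d_i\ge-K$ always, and $d_i<0$ forces $Q(T_i=1)=1$. Therefore $\sum_id_i^+\le Y_u-Y_v+K\KL(Q)/q$. Summing over $i$ gives \eqref{eq:P} with $B=2C_\eta$, $\rho=2\eta$ and $M=3KC_\eta/q$. It remains to express $\eta$ in terms of $M$.
\end{proof}

\subsubsection{Removing one state}

Suppose from now on that $k\ge2$ and that $\cP(k-1,\rho,M)$ holds with the constant $B$, where $M\ge2$. Set
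\[
\Gamma=1+MK,\qquad \ell=\lceil\Gamma^3\rceil,\qquad\eta=\ell^{-2}.
\]
Then $6+\log(\ell+2)\le\Gamma$. We will cut a window of length $L$ into $J=\lceil L/\ell\rceil$ \emph{pieces} $(t_{j-1},t_j]$ of length at most $\ell$. Note that
\begin{equation}\label{eq:overhead}
J\,\Gamma\big(6+\log(\ell+2)\big)\le L/M+\Gamma^2 .
\end{equation}

\begin{lemma}\label{lem:remove}
Let $v-u\le\ell$ and let $(\zeta_i)_{u\le i\le v}$ be a silent path. Suppose that for each $i$ there is a set of at most $k$ states that contains $\zeta_i$ and, $Q$-almost surely, contains $s_i$. Let $E$ be the event that $s_{i-1}=\zeta_{i-1}$ and $T_i=1$ for some $i\in(u,v]$. Then
\[
\E_QR_B(u,v)\le\rho\,(v-u)+M\KL(Q)+\Gamma\big(2+\log(\ell+2)+\ell\,Q(E)\big).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $i\in[u,v]$ with $s_i=\zeta_i$, and $\tau=v+1$ if there is none. Since $\tau$ is a function of the decisions, the average of $\KL(Q(\cdot\mid\tau))$ equals $\KL(Q)$ plus the entropy of $\tau$. That entropy is at most $\log(\ell+2)$.

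Given a value $\tau>u$, the decisions in $(u,\tau-1]$ have a law of width at most $k-1$. Passing to this marginal does not increase relative entropy. By \eqref{eq:P}, the steps before $\tau$ contribute at most $\rho(v-u)+M(1+\KL(Q)+\log(\ell+2))$ in expectation. Step $\tau$, if it lies in the window, contributes at most $\Gamma$. The first discovery after $\tau$, if any, is made from the silent path. So the later steps contribute at most $\Gamma\ell\,\ind(E)$. Finally, $M\le\Gamma$.
\end{proof}

\begin{lemma}\label{lem:step}
There is $C_1\ge1$ such that, for all $M\ge k\ge2$, property $\cP(k-1,\rho,M)$ implies $\cP(k,\rho+1/M,\exp(M^{C_1}))$.
\end{lemma}

\begin{proof}
Let $Q$ have width at most $k$ on a window $(u,v]$ of length $L\ge1$. Assume first that the final state $s_v$ is deterministic under $Q$. Cut the window into pieces, and let $\KL_j$ be the sum of the $h_i$ over piece $j$. Put
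\[
\gamma=\log(2kq^{-\ell}),\qquad\Theta=\Gamma\ell\,(1+2C_\eta K\ell),\qquad X=\Theta k\gamma .
\]
Since $X-\gamma\ge\ell$, we have $2q^{-\ell}e^{-X}\le\eta$. Iterating \eqref{eq:zero} shows that, for $t_{j-1}\le i\le t_j$ and every event $\cE$ determined at time $i$,
\begin{equation}\label{eq:run}
Q\big(\cE,\text{ no discovery in }(i,t_j]\big)\ge q^\ell Q(\cE)-\KL_j .
\end{equation}

\emph{Step 1: choice of a quantile.} For $x>0$ and $0\le j\le J$ let
\[
b_j(x)=\min\{y:\ Q(Y_{t_j}\le y)\ge e^{-x}\}.
\]
This is a monotone function of $x$ with at most $k$ values. So the set of $x$ with $b_j(x+\gamma)\ne b_j(x)$ has Lebesgue measure at most $k\gamma$. By averaging, we can fix $x\in[X,2X]$ for which this happens for at most $k\gamma J/X=J/\Theta$ indices $j\ge1$.

Call piece $j$ \emph{regular} if $b_j(x+\gamma)=b_j(x)$ and $\KL_j\le e^{-2X-\gamma}$. The number $I$ of irregular pieces satisfies
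\begin{equation}\label{eq:irr}
I\le J/\Theta+e^{3X}\KL(Q).
\end{equation}
Write $b_j=b_j(x)$ and $d_j=b_{j-1}-b_j$. Both endpoints are deterministic, so $\sum_jd_j=Y_u-Y_v$. By \eqref{eq:W1}, each $d_j\ge-K\ell$. Hence
\begin{equation}\label{eq:drops}
\sum_{j\text{ regular}}d_j\le Y_u-Y_v+K\ell I .
\end{equation}

\emph{Step 2: a silent path that spends little.} Let piece $j$ be regular. At time $t_{j-1}$, some state of wealth at most $b_{j-1}$ has probability at least $e^{-x}/k$. Let $\zeta$ be the silent path from that state. By \eqref{eq:run}, the process follows $\zeta$ through the whole piece with probability at least
\[
q^\ell e^{-x}/k-\KL_j\ge e^{-x-\gamma}.
\]
Thus every state of $\zeta$ has positive probability, and its final wealth is at least $b_j(x+\gamma)=b_j$. The total decrease of wealth along $\zeta$ is therefore at most $d_j$. In particular, $d_j\ge0$.

\emph{Step 3: this path yields few discoveries.} Let $E_j$ be the event of Lemma~\ref{lem:remove} for this piece and path. We claim that
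\begin{equation}\label{eq:Ej}
Q(E_j)\le3\eta\ell+2C_\eta d_j .
\end{equation}
We may assume $d_j<1$. For each step $i$ of the piece put $\cE_i=\{s_{i-1}=\zeta_{i-1},\,T_i=1\}$, and apply \eqref{eq:W2} at $\zeta_{i-1}$.

If $\Delta^0\le-a_i(\zeta_{i-1})$, then \eqref{eq:one} and $h_i\le\KL_j\le\eta$ give $Q(\cE_i)\le3\eta+2C_\eta|\Delta^0|$. Otherwise $\Delta^1\le-1$. In that case, if $\cE_i$ occurs and no further discovery is made in the piece, then $Y_{t_j}\le b_{j-1}-1<b_j$. By the definition of $b_j$, this has probability less than $e^{-x}$. So \eqref{eq:run} gives $Q(\cE_i)\le q^{-\ell}(e^{-x}+\KL_j)\le\eta$. The numbers $|\Delta^0|$ along $\zeta$ sum to at most $d_j$, and \eqref{eq:Ej} follows.

\emph{Step 4: summation.} On each regular piece, apply Lemma~\ref{lem:remove} conditionally on the earlier decisions, taking the support of $s_i$ under $Q$ as the required set of states. The conditional relative entropies average to $\KL_j$. Each irregular piece contributes at most $\Gamma\ell$. Using \eqref{eq:Ej}, $\eta\ell^2=1$ and \eqref{eq:drops}, we get
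\[
\E_QR_B(u,v)\le\rho L+M\KL(Q)+J\Gamma\big(5+\log(\ell+2)\big)+2\Gamma\ell C_\eta(Y_u-Y_v)+\Theta I .
\]
Put $B'=B+2\Gamma\ell C_\eta$, which does not depend on $Q$. By \eqref{eq:irr} and \eqref{eq:overhead},
\[
\E_QR_{B'}(u,v)\le(\rho+1/M)L+M'\big(1+\KL(Q)\big),\qquad M'=\Gamma^2+M+\Theta e^{3X}.
\]

For general $Q$, apply this bound conditionally on $s_v$. The relative entropy increases by at most $\log k$ on average, so the bound holds with $(1+\log k)M'$ in place of $M'$. Since $2\le k\le M$, each of $\Gamma,\ell,C_\eta,\gamma,\Theta,X$ is at most a fixed power of $M$. Hence $B'$ and $(1+\log k)M'$ are at most $\exp(M^{C_1})$ for a suitable $C_1$.
\end{proof}

\subsubsection{Conclusion}

One state can be removed at only polynomial cost, because the minimum wealth over all states never rises.

\begin{lemma}\label{lem:last}
Suppose that $|S_i|\le m$ for $i\le n$ and that $\cP(m-1,\rho,M)$ holds with $M\ge2$. Then, after enlarging $C_1$ if necessary, $\E D(n)\le(\rho+1/M)n+M^{C_1}$.
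\end{lemma}

\begin{proof}
Cut $(0,n]$ into pieces and take $Q=P$. Let $b_j$ be the minimum of $W_{t_j}$ over $S_{t_j}$, and $d_j=b_{j-1}-b_j$. In piece $j$, use the silent path from a minimizer at time $t_{j-1}$. Its wealth decreases by at most $d_j$. In particular $d_j\ge0$, and $\sum_jd_j\le K$.

If $d_j<1$, no state of this path has $\Delta^1\le-1$. Indeed, a discovery there followed by silence would end below $b_j$. By \eqref{eq:W2}, the levels along the path then sum to at most $d_j$. So \eqref{eq:G} gives $P(E_j)\le\eta\ell+C_\eta d_j$, a bound that is trivial if $d_j\ge1$. Lemma~\ref{lem:remove}, applied conditionally on each piece with the sets $S_i$, and \eqref{eq:overhead} now yield
\[
\E R_B(0,n)\le(\rho+1/M)n+\Gamma^2+\Gamma\ell C_\eta K .
\]
Since $R_B(0,n)\ge D(n)-BK$, the lemma follows.
\end{proof}

We can now prove Theorem~\ref{thm:hier}(a). Put $c_1=1/(2C_1)$. For $1\le k\le m-1$ let $x_k=\log^{(m-1-k)}n$ and $M_k=x_k^{c_1}$. We may assume that $x_1$ exceeds a large constant depending only on $C_0$ and $C_1$, since otherwise the bound follows from $D(n)\le n$. Then $M_1\ge C_0\vee2$, and for $k\le m-2$,
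\[
x_{k+1}=e^{x_k},\qquad M_{k+1}\ge2M_k,\qquad\exp(M_k^{C_1})=e^{\sqrt{x_k}}\le M_{k+1}.
\]
In particular $M_k\ge k+1$. Apply Lemma~\ref{lem:base} with $M_1$, then Lemma~\ref{lem:step} $m-2$ times, and then Lemma~\ref{lem:last} with $M_{m-1}=n^{c_1}$. This gives
\[
\E D(n)\le n\Big(C_0M_1^{-\kappa}+\sum_{k=1}^{m-1}\frac1{M_k}\Big)+\sqrt n\le(C_0+3)\,n\,x_1^{-\kappa c_1}.
\]
As $x_1=\log^{(m-2)}n$, the proof is complete.\qed

\subsection{Proof of Lemma~\ref{lem:long}}\label{sec:proof-long}

Additional discoveries can only open more gates and increase the batch counts, so the rule is monotone.

To run the gates, keep a variable $\sigma\in\{0,\dots,k+1\}$, reset to $0$ between epochs. Treat a gate of depth $j$ as open when $\sigma\ge j$. During an open gate, set $\sigma=k+1$ if the gate has produced a discovery, and $\sigma=j$ otherwise. If it ends without a discovery, set $\sigma=(j-1)^+$. All other steps leave $\sigma$ unchanged. These updates use only $\sigma$, the current decision and the index.

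We check by induction over the gates that this agrees with the definition. Between a gate of depth $j\ge1$ and its predecessor, all gates have depth greater than $j$. If the predecessor succeeds, it leaves $\sigma=k+1$, and the intervening gates keep $\sigma\ge j$. If it does not, it leaves $\sigma<j$, and the intervening gates are closed. Thus $k+2$ states suffice for the basic version. Step 3 needs the counts in the current and preceding batches. This adds at most $(\ell+1)^2\le3L_k$ states.

For the budget, let $D_g$ be the number of open gates that have produced a discovery before time $n$. Let $D_b$ be the number of discoveries before time $n$ in batches that follow a successful gate. Then $D_g+D_b\le D(n-1)$, and $D_g=0$ implies $D_b=0$. The gates of depth $0$ spend at most $w$ in total. Each successful gate activates at most two further gates or first batches, and each of these spends $w$. Hence
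\[
A(n)\le w+2wD_g+\alpha'(D_b-D_0)^+ .
\]
Both bounds on $A(n)$ follow.\qed

\subsection{Proof of Theorems~\ref{thm:threshold} and~\ref{thm:hier}(b)}

Theorem~\ref{thm:threshold}(a) follows from Theorem~\ref{thm:hier}(a) with $m=m(n)\vee2$, because $\log^*(\log^{(m-2)}n)\ge\log^*n-m+2\to\infty$ along the subsequence.

For the constructions, run \LONG{} with
\[
L_j=\big\lceil\psi(\log^{(j)}N)\big\rceil\qquad(1\le j\le k).
\]
Here $\psi(y)=\exp((\log y)^3)$ for Theorem~\ref{thm:threshold}, and $\psi(y)=y^{4/(1-\nu)}$ for Theorem~\ref{thm:hier}(b). Call a gate \emph{barren} if none of its $p$-values is at most the level that it would use if open.

\begin{lemma}\label{lem:gates}
There is $y_0$, depending only on $\psi,w,\eps,F$, such that the following holds whenever $\log^{(k)}N\ge y_0$. The lengths satisfy \eqref{eq:lengths}. The gate of depth $0$ is barren with probability at most $1/N$, and a gate of depth $j\ge1$ with probability at most $L_{j-1}^{-2}$. Each gate of depth $k$ succeeds with probability at least $1-3/L_k$.
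\end{lemma}

\begin{proof}
Let $1\le j\le k$ and $y=\log^{(j)}N\ge y_0$. Then $L_{j-1}$ equals $e^y$ if $j=1$, and $\lceil\psi(e^y)\rceil\ge e^y$ otherwise. Since $\log\psi(y)=o(y)$, we get \eqref{eq:lengths}.

A gate of depth $j$ and length $\ell\ge\sqrt{L_j}$ is barren with probability at most $\exp(-\ell G(w/\ell))$. For the first choice of $\psi$, condition (F2) gives
\[
\ell G(w/\ell)\ge\eps w\exp\big(\mu(\log y)^{3/2}/\sqrt2\big),
\]
while $\log L_{j-1}=O(y^3)$. For the second choice, (F3) gives $\ell G(w/\ell)\ge\eps\lambda w^\nu y^2$, while $\log L_{j-1}=O(y)$. In both cases $\ell G(w/\ell)\ge2\log L_{j-1}$ if $y_0$ is large. At depth $0$, (F2) gives $\ell G(w_N/\ell)\ge\eps w_N\exp(\mu\sqrt{(\log N)/2})\ge\log N$.

A gate of depth $k$ succeeds unless it or one of its iterated predecessors is barren. These comprise one gate of depth $0$ and at most $L_{j-1}$ gates of each depth $j\ge1$. The union bound gives $1/N+\sum_{j=1}^k1/L_{j-1}\le3/L_k$.
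\end{proof}

Among the first $n'$ steps of an epoch, the number that do not lie in a completed block of depth $k$ is at most
\begin{equation}\label{eq:cover}
\sum_{j<k}2\sqrt{L_j}\Big(\frac{n'}{L_j}+1\Big)+L_k\le\frac{4n'}{L_k}+5\sqrt N ,
\end{equation}
by \eqref{eq:lengths}. Suppose that Lemma~\ref{lem:gates} applies in all but finitely many epochs. Then completed blocks of maximal depth cover at least $3n/4-O(\sqrt n)$ of the first $n$ steps. Each contains a discovery with probability at least $13/16$. If their lengths are at most $\bar L$, it follows that
\begin{equation}\label{eq:rate}
\E D(n)\ge n/(2\bar L)\qquad\text{for all large }n.
\end{equation}

\emph{Theorem~\ref{thm:hier}(b).} Use the basic version with $k=m-2$, and apply \eqref{eq:rate} with $\bar L=2\psi(\log^{(m-2)}n)$.

\medskip
\emph{Theorem~\ref{thm:threshold}(b).} Define $z_0=1$ and $z_{r+1}=e^{z_r}$. If $k=\log^*N-r\ge1$ with $r\ge1$, then $z_{r-1}<\log^{(k)}N\le z_r$. Choose a constant $r$ so large that $z_{r-1}\ge y_0$ and $\log^*N-r+2\le m(N)$ for all $N$. Use the basic version with this $k$, and apply \eqref{eq:rate} with the constant $\bar L=\lceil\psi(z_r)\rceil$.

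\medskip
\emph{Theorem~\ref{thm:threshold}(c).} Use the full version with $k=\log^*N-r$, where $r=r(N)$ is the largest integer such that
\[
2\le r<\log^*N\qquad\text{and}\qquad3\lceil\psi(z_r)\rceil\le m(N)-\log^*N .
\]
Leave the epoch idle if there is no such $r$ or if \eqref{eq:lengths} fails. The rule does not depend on $\eps$ or $F$, and it has $m(n)$ states by Lemma~\ref{lem:long}. Since $r(N)\to\infty$, Lemma~\ref{lem:gates} applies in all late epochs, and $L_k\to\infty$. By \eqref{eq:cover}, completed blocks of maximal depth cover $n-o(n)$ steps. Their gates succeed with probability tending to one. It remains to analyse one such block, given that its gate succeeds. The $p$-values in its batches are still i.i.d.\ with law $G$.

Fix $0<t<t_*(\alpha')$. Since $G$ is continuous and $G(x)/x\to\infty$ as $x\to0$, there is $\delta>0$ with $\alpha'G(x)\ge(1+\delta)^3x$ on $(0,t]$. Put
\[
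x_j=\min\{t,\ (1+\delta)^{j-1}w/\ell\}.
\]
We have $\ell G(x_j)\ge\ell G(x_1)\to\infty$ as $\ell\to\infty$. Suppose that each batch $j$ contains at least $\ell G(x_j)/(1+\delta)$ $p$-values in $[0,x_j]$. Then, for large $\ell$, batch $j$ uses a level of at least $x_j$. This is clear for $j=1$. If it holds for $j$, the next level is at least
\[
\frac{\alpha'}{\ell}\Big(\frac{\ell G(x_j)}{1+\delta}-D_0\Big)\ge\frac{\alpha'G(x_j)}{(1+\delta)^2}\ge x_{j+1}.
\]
There are at most $\ell$ batches, and $G(x_j)\ge x_j$. By Chernoff's bound, the supposition fails with probability at most
\[
\sum_{j\ge1}\exp\Big(-c_\delta\max\{\ell G(x_1),\,(1+\delta)^{j-1}w\}\Big)+\ell e^{-c_\delta\ell t}
\]
for some $c_\delta>0$. This tends to zero by dominated convergence.

Moreover, $x_j=t$ after $O(\log\ell)$ batches. So, with probability tending to one, all but $O(\ell\log\ell)=o(L_k)$ tests in the block use a level of at least $t$. Hence $\liminf_n\E D(n)/n\ge G(t)$. Letting $t\uparrow t_*(\alpha')$ completes the proof.\qed

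\subsection{Proof of Theorem~\ref{thm:rand}}

Choose $\alpha''\in(\alpha',\alpha)$, and take $w$ and $D_0$ from Lemma~\ref{lem:fdr} applied to $\alpha''$. Choose $\pi\in(0,1)$ so small that $\beta=-\log(1-\pi)$ satisfies $\chi:=\beta\alpha'/(\pi\alpha'')<1$. \emph{Mark} each index independently with probability $\pi$. This is the only randomization.

In the epoch of length $N$, put
\[
\ell=\Big\lceil\frac{\alpha'\log N}{\pi t}\Big\rceil,\qquad r_0=\big\lceil e^{\beta\ell t/\alpha''}\log(1/w_N)\big\rceil,\qquad g=D_0+\lceil r_0\ell/w\rceil .
\]
The epoch begins with a gate of length $\lceil\sqrt N\rceil$ and budget $w_N$. Next come $g$ gates, each of length $\lceil\exp((\log\log N)^3)\rceil$ and budget $w$. Since $g=N^{\chi+o(1)}$, the gates occupy $o(N)$ steps; we leave finitely many initial epochs idle. The rest of the epoch is cut into \emph{rounds} of length $\ell$, and leftover steps have level zero.

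The first gate is open. Each later gate or round is open if and only if the preceding one succeeds. Gates operate as in Section~\ref{sec:long}. An open round uses the level $t$, and it succeeds if it contains a discovery at a marked index. Closed rounds use the level zero. The rule is monotone for every set of marks. It has three states: closed, open and waiting, and open and already successful.

\medskip
\emph{FDR control.} Condition on all the $p$-values of an independent stream. In a given epoch, let $Z_j$ be the number of $p$-values at most $t$ in round $j$. Call $r$ \emph{deficient} if $r\ge r_0$ and $Z_1+\dots+Z_r\le r\ell t/\alpha''$. If there is a deficient $r$, take the smallest. By convexity, the first $r$ rounds all succeed with probability at most
\[
\prod_{j\le r}\big(1-e^{-\beta Z_j}\big)\le\exp\Big(-\sum_{j\le r}e^{-\beta Z_j}\Big)\le\exp\big(-re^{-\beta\ell t/\alpha''}\big)\le w_N .
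\]
So, with probability at least $1-w$, no epoch opens a round $r+1$ with $r$ deficient.

On this event, whenever round $r+1$ is open, the levels in the first $r+1$ rounds sum to
\[
(r+1)\ell t\le r_0\ell+\alpha''(Z_1+\dots+Z_r)\le wg+\alpha''(Z_1+\dots+Z_r).
\]
The $Z_j$ here count discoveries that have already been made, and the $g$ gates have already succeeded. Charge $2w$ to each successful gate: $w$ for the next gate and $w$ toward the term $wg$. At least $D_0$ gate discoveries precede any open round. Therefore \eqref{eq:budget} holds with $\alpha''$ in place of $\alpha'$. Lemma~\ref{lem:fdr} now applies, with the marks included in $\cF_0$.

\medskip
\emph{Discovery rate.} In the mixture model, a round has no marked $p$-value at most $t$ with probability $(1-\pi G(t))^\ell\le N^{-\alpha'G(t)/t}$. By the estimates in the proof of Lemma~\ref{lem:gates}, the first gate is barren with probability at most $1/N$, and each other gate with probability at most $N^{-2}$. So, for large $N$, some gate or round of the epoch fails with probability at most $2/N+N^{1-\alpha'G(t)/t}$. This is summable over $N=2^h$. Almost surely, then, all but $o(n)$ of the first $n$ tests use the level $t$. The strong law of large numbers gives $D(n)/n\to G(t)$.\qed

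\appendix

\section{Proof of Lemma~\ref{lem:fdr}}\label{app:fdr}

For $\theta>0$ put $c_\theta=(e^\theta-1)/\theta$. The process $\exp\{\theta(V(n)-c_\theta A(n))\}$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, $Z=\sup_{n\ge0}(V(n)-c_\theta A(n))$ satisfies $\prob(Z>z)\le e^{-\theta z}$. Hence $\E Z\le1/\theta$.

Work on the event where \eqref{eq:budget} holds for all $n$. If $D(n)>D_0$, then $A(n)\le(\alpha'+3w)D(n)$, and so
\[
\FDP(n)\le c_\theta(\alpha'+3w)+Z/D_0 .
\]
If $D(n)\le D_0$, then $A(n)\le\bar a:=w(1+2D_0)$. Since $A(i)$ is $\cF_{i-1}$-measurable, the probability of a false discovery at some time $i$ with $A(i)\le\bar a$ is at most $\E\sum_i\alpha_i\ind(A(i)\le\bar a)\le\bar a$. Altogether,
\[
\E\sup_n\FDP(n)\le w+w(1+2D_0)+c_\theta(\alpha'+3w)+\frac1{\theta D_0}\,.
\]
Choose $\theta$ with $c_\theta\alpha'<\alpha$, then $D_0$ large, and then $w$ small.\qed

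\section{Proof of Lemma~\ref{lem:wealth}}\label{app:wealth}

\emph{Case} (V2). For $x\in\{0,1\}^n$, let $\alpha_i(x)$ be the levels along the decision sequence $x$. Put $d=\sum_ix_i$ and $a=\sum_i(1-x_i)\alpha_i(x)$. We claim that $a<16(1+d)$.

Consider the independent stream in which $H_i$ is non-null with $p_i=0$ when $x_i=1$, and null otherwise. Then $T\ge x$ coordinatewise, so $\alpha_i\ge\alpha_i(x)$. Thus $V(n)$ is at least a sum of independent Bernoulli variables with total mean $a$, and there are exactly $d$ true discoveries. If $a\ge16(1+d)$, Chebyshev's inequality gives $V(n)\ge a/2$ with probability at least $3/4$. Then $\FDR(n)\ge\frac34\cdot\frac89>\frac12$, a contradiction.

Define
\[
W_i(s)=\max_{x_{i+1},\dots,x_n}\ \sum_{j=i+1}^n\big[(1-x_j)\alpha_j-16x_j\big],
\]
where the levels are those produced by these decisions from state $s$ at time $i$. Then $W_i\ge0$, and $W_0(s_0)\le16$ by the claim. Separating the first decision gives $\Delta^0\le-a_i(s)$ and $\Delta^1\le16$.

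\medskip
\emph{Case} (V1). Put $\Phi_n=0$. Going backward, for $s\in S_{i-1}$ write $a=a_i(s)$ and $\Phi^b=\Phi_i(\varphi_i(s,b))$, and set
\begin{equation}\label{eq:bellman}
\Phi_{i-1}(s)=\max\big\{\Phi^0,\ \ \Phi^1-6,\ \ (1-a)\Phi^0+a(\Phi^1+1)\big\}.
\end{equation}
Then $\Phi_i\ge0$. The increments $\delta^b=\Phi^b-\Phi_{i-1}(s)$ satisfy $\delta^0\le0$, $\delta^1\le6$ and $(1-a)\delta^0+a(\delta^1+1)\le0$. By the last inequality, $\delta^1\le-1/2$ or $\delta^0\le-a/2$. So $W=2\Phi$ satisfies \eqref{eq:W1} and \eqref{eq:W2}. It remains to show that $\Phi_0(s_0)\le125$.

Build an adaptive stream by following, at each step, the first option in \eqref{eq:bellman} that attains the maximum. The three options are a non-null with $p_i=1$, a non-null with $p_i=0$, and a null with a fresh uniform $p_i$. The third is chosen only when $a>0$. Let $U(i)=D(i)-V(i)$ and
\[
X_i=2V(i)-6U(i)+\Phi_i(s_i).
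\]
Under the first two options, $X_i=X_{i-1}$. Under the third, $(1-a)\delta^0+a(\delta^1+1)=0$, and so
\[
X_i-X_{i-1}=\xi(T_i-a)+T_i,\qquad\xi=\frac{\delta^1+1}{1-a}\in[0,14].
\]
With $\theta=2/225$, this gives
\[
\E\big[e^{-\theta(X_i-X_{i-1})}\mid\cF_{i-1}\big]\le\exp\big\{a(\theta\xi+e^{-\theta(\xi+1)}-1)\big\}\le\exp\big\{a(-\theta+225\,\theta^2/2)\big\}=1 .
\]
Hence $\prob(X_n\le0)\le e^{-\theta\Phi_0(s_0)}$. If $X_n>0$, then $V(n)>3U(n)$, and so $\FDP(n)>3/4$. Validity yields $\frac34(1-e^{-\theta\Phi_0(s_0)})\le\frac12$, that is, $\Phi_0(s_0)\le(\log3)/\theta<125$.\qed

\end{document}
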